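# The exact query exponent of learning DNF formulas with DNF hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Q(n,t,m)$ be the number of membership and equivalence queries needed to learn $t$-term DNF formulas on $n$ variables with $m$-term DNF hypotheses. Let $h$ be the binary entropy function, and put
$$\alpha(c)=\max_{0\le\rho\le1}\bigl[h(\rho^c)-\rho\,h(\rho^{c-1})\bigr].$$
Four results are proved.

**(a)** If $n^{\omega(1)}\le t\le m=t^c\le 2^{o(n)}$, then $Q(n,t,m)=2^{(1+o(1))\alpha(c)n}$. Equivalence queries alone attain this bound. **(b)** For fixed $c$, the same lower bound holds for every polynomially bounded $t=\omega(n)$. The same upper bound holds for such $t$ if hypotheses may have $nt^c$ terms. **(c)** For $t$ as in (a), the least common bound on the number of queries and the size of the hypotheses is $2^{(1+o(1))\sqrt{n\ln t}}$. **(d)** Strongly proper learning of polynomial-size DNF takes $2^n/\mathrm{poly}(n)$ queries.

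Hellerstein and Raghavan proved a lower bound of $2^{\Omega(\sqrt n)}$ for strongly proper learning, and superpolynomial bounds for $c<3/2$. Earlier upper bounds left an undetermined constant in the exponent. Here that constant is determined for every $c\ge1$. All the results are unconditional.

*Key words:* Exact learning, DNF formulas, query complexity, certificates, mutual information, expander graphs.

## 1 Introduction

In Angluin's model of learning with membership and equivalence queries [1], polynomially many queries suffice to learn DNF formulas if the hypotheses may have depth three [2]. This paper determines, to first order in the exponent, how many queries are needed when the hypotheses must be DNF formulas of a given size.

### 1.1 Lower bounds with membership queries

Our starting point is the main theorem of Hellerstein and Raghavan [3, Theorem 25]. It says that $\log^{3+\epsilon}n$-term DNF cannot be learned with polynomially many queries by a *strongly proper* algorithm, one whose hypotheses have no more terms than the target. The underlying bound is $2^{\Omega(\sqrt n)}$ queries for targets with $\Theta(n^{3/2})$ terms. Their Theorem 26 gives a superpolynomial bound for hypotheses with slightly fewer than $t^{3/2}$ terms.

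Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [4] had asked whether some larger polynomial blow-up permits polynomially many queries. This was left open in [3] and again in [5], and we know of no published improvement of the bounds of [3]. Feldman's hardness result [6] concerns running time and assumes $\mathrm{NP}\ne\mathrm{RP}$.

### 1.2 Equivalence queries alone, and upper bounds

Without membership queries, Angluin [7] proved a superpolynomial lower bound. Hellerstein, Kletenik, Sellie and Servedio [5] turned it into a trade-off. For polynomial $t$ and $t^c$-term hypotheses, they obtained an upper bound of $\mathrm{poly}(n)\,2^{O(n/c)}$ queries. They also obtained a lower bound of $2^{\Omega(n/c)}$ equivalence queries when $c$ is at least of order $\sqrt{n/\log n}$, and an algorithm with DNF hypotheses that runs in time $2^{O(\sqrt{n\log t}\log n)}$. The recent algorithm of Alman, Nadimpalli, Patel and Servedio [8] is faster for small $t$, but its hypotheses are threshold functions.

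### 1.3 The exact exponent

Our main result, Theorem 12, is that
$$\log_2 Q(n,t,t^c)=(1+o(1))\,\alpha(c)\,n$$
whenever $n^{\omega(1)}\le t\le t^c\le2^{o(n)}$. Here $c\ge1$ is any real number and may grow with $n$. The formula also holds for polynomial $t=\omega(n)$ when the hypothesis size is superpolynomial and at most $2^{n^{o(1)}}$. Figure 1 lists some values.

| Terms in a hypothesis | Leading term of $\log_2 Q$ |
|---|---|
| $t^{1+o(1)}$ | $n$ |
| $t^2$ | $\alpha(2)n\approx0.3832\,n$ |
| $t^3$ | $\alpha(3)n\approx0.2455\,n$ |
| $t^c$ with $c\to\infty$ | $(\ln2)\,n/c$ |

Fig. 1. The number of queries as the hypotheses grow.

The upper bound uses no membership queries. The lower bound allows both membership queries and randomization, so neither changes the exponent. In particular, the answer to the question of [4] is negative.

There are two limitations. First, we bound queries and not running time. Second, when $t$ and $m$ are both polynomial, our two bounds differ by a factor of $n$ in the hypothesis size. For $t=n^a$ and $m=n^b$, with $a>1$ and $b\ge a+1$, we place the exponent between $\alpha(b/a)$ and $\alpha((b-1)/a)$. We leave open whether this factor can be removed.

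### 1.4 Strongly proper learning

In the setting of the main theorem of [3], a separate construction gives a smaller error term. For $n\log n\le t\le 2^{n/2}$, Theorem 14 shows that $Q(n,t,t)=\Omega(2^n/(nt\log t))$. Thus reading the whole truth table is optimal, up to a polynomial factor, for strongly proper learning of polynomial-size DNF.

### 1.5 Techniques and their sources

As in [2,5], our algorithm asks a hypothesis that is correct wherever the remaining candidates nearly all agree. The task is to find such a hypothesis with few terms. One can intersect $c$ independently chosen terms and apply a union bound, much as Hunter, Milojević, Sudakov and Tomon [9] do to find cross-disjoint set families. That gives the exponent $1/c$ for integer $c$.

Our main new step is to shrink a *single* random term, one variable at a time, at a rate that depends on the outcome so far. The analysis borrows from Shannon's converse for channels with feedback [10] and from the dependence-balance argument of Hekstra and Willems [11].

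For integer $c$, the number $\alpha(c)$ is the random coding bound of D'yachkov, Vorobyev, Polyanskii and Shchukin [12] for almost disjunctive codes. The numerical values in Figure 1 and the asymptotic form $(\ln 2)/c$ appear there. We make no claim about the capacity of those codes.

Our lower bound uses random terms to distinguish light assignments from heavy ones, as in [5,7]. Like [3], it exploits a gap between hitting each set of a family with high probability and hitting all of them; see also [13]. To defeat membership queries, we use an expander to neutralize all assignments of intermediate weight. We also use Chen's encoding of the at-most-one constraint [14] and, in Section 4.3, a variant of Gimpel's reduction from partial to total functions [15].

### 1.6 Organization of the paper

Section 2 collects definitions and basic propositions. Section 3 proves the upper bound. Section 4 proves the lower bounds and deduces the exact exponent. An elementary estimate is deferred to the appendix.

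## 2 Preliminaries

### 2.1 Boolean functions and DNF formulas

We identify a satisfiable term with the subcube of assignments that satisfy it, written as a string in $\{0,1,*\}^n$. A *$t$-term DNF* is a disjunction of at most $t$ terms. We write $|f|$ for the least number of terms in a DNF for $f$. An *implicant* of $f$ is a term contained in $f^{-1}(1)$. Bit strings are ordered coordinatewise.

We write $\log$ for the logarithm to base 2. Asymptotic statements refer to an arbitrary sequence of parameter values along which $n\to\infty$.

### 2.2 The learning model

A *membership query* returns the value of the target on a chosen assignment. An *equivalence query* presents a hypothesis. The answer is "yes" if the hypothesis represents the target, and otherwise is an assignment on which the two differ.

For $m\ge t$, let $Q(n,t,m)$ be the least worst-case number of queries with which a deterministic algorithm identifies every $t$-term DNF on $n$ variables, when its hypotheses and its output are $m$-term DNF formulas. The algorithm knows $n$, $t$ and $m$.

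Note that $2^n+1$ equivalence queries always suffice: ask any $t$-term DNF consistent with the earlier counterexamples.

### 2.3 Certificates and learning

A *certificate* that $|f|>t$ is a set of assignments on which no $t$-term DNF agrees with $f$. The following is a probabilistic form of the adversary argument of [4,16].

**Proposition 1** *Let $|f|>m\ge t$. Suppose there is a random $t$-term DNF $g$ such that $\Pr[g(a)\ne f(a)]\le\eta$ for every assignment $a$. Then every certificate that $|f|>t$ has size at least $1/\eta$. Moreover, an algorithm that makes at most $q$ queries with $m$-term hypotheses, and identifies every $t$-term DNF with probability at least $1/2$, has $q+1\ge1/(2\eta)$.*

PROOF. The first claim is a union bound.

For the second, fix for each $m$-term DNF $\phi$ an assignment $a_\phi$ on which $\phi$ and $f$ differ. Let the target be $g$, and let the teacher return $a_\phi$ whenever it is a valid counterexample to $\phi$.

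Fix the coins of the algorithm, and run it for at most $q$ queries with answers taken from $f$. This run involves at most $q$ assignments. With probability at least $1-q\eta$, the target agrees with $f$ on all of them. The real run is then the same, and its output is a function $g_0$ that does not depend on $g$.

If $g_0=f$, the output is wrong. Otherwise $g_0$ and $f$ differ on some fixed assignment, so $\Pr[g=g_0]\le\eta$. Hence the success probability is at most $(q+1)\eta$. $\square$

### 2.4 Basic propositions

For $0<\delta\le\rho\le1$, define
$$\psi(\rho,\delta)=h(\delta)-\rho\,h(\delta/\rho)=\int_\rho^1\log\frac{v}{v-\delta}\,dv. \tag{1}$$
The two expressions agree because the integrand is the derivative of $v\,h(\delta/v)$. Thus $\alpha(c)=\max_\rho\psi(\rho,\rho^c)$, where the value at $\rho=0$ is taken to be 0. The next proposition is proved in the appendix.

**Proposition 2** *The function $\alpha$ is continuous on $[1,\infty)$, and $\alpha(1)=1$. For $c>1$,*
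$$1-2^{-1/c}\le\psi(2^{-1/c},1/2)\le\alpha(c)\le\frac{\ln2}{c-1}.$$
*Consequently $c\,\alpha(c)$ is bounded away from zero and tends to $\ln2$ as $c\to\infty$. Also, $\alpha(c_1)/\alpha(c_2)\to1$ whenever $c_1,c_2\ge1$ and $c_1/c_2\to1$.*

For vertex sets $U,V$ of a graph, let $e(U,V)$ be the number of adjacent pairs in $U\times V$. The following combines the existence of expanders of every large size [17] with the expander mixing lemma [18].

**Proposition 3** *[17,18] For every $\beta>0$ there is a $d$ such that, for all sufficiently large $N$, some $d$-regular graph on $N$ vertices satisfies*
$$\bigl|e(U,V)-d|U||V|/N\bigr|\le\beta d\sqrt{|U||V|}\qquad\text{for all }U,V.$$

We write $H$ for entropy and $I$ for mutual information. Besides the chain rule, we use three standard facts. The last two follow from the nonnegativity of relative entropy.

- **(I1)** $I(X;Y)-I(X;Y\mid W)=I(X;W)-I(X;W\mid Y)$.
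- **(I2)** If $\nu\ge0$ has total mass at most 1 and $\Pr[Y=y\mid X=x]\le K\nu(y)$ for all $x,y$, then $I(X;Y)\le\log K$.
- **(I3)** If $X$ has law $\mu$ and always lies in a set $B$ determined by $W$, then $\mathbb E\log(1/\mu(B))\le I(X;W)$.

## 3 Learning with $t^c$-term hypotheses

A *pointed subcube* is a pair $(X,S)$ of jointly distributed random variables such that $S$ is a subcube and $X$ is an assignment in $S$. Thus $S_i\in\{X_i,*\}$ for every $i$.

In our application, $X$ is a positive assignment, and $S$ contains any given negative assignment only with small probability. We want to shrink $S$ until it contains no negative assignment, while it still covers much of the distribution of $X$.

### 3.1 Shrinking one variable

Fix $c\ge1$, and let $(X,S)$ be a pointed subcube with $n=1$. For $a\in\{0,1\}$, put $\rho_a=\Pr[S=*\mid X=a]$. Here and below we take $\rho_a=1$ if the conditioning event has probability zero.

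The *shrinking rule* produces $B\in\{X,*\}$ as follows. If $S\ne*$, then $B=X$. If $S=*$, then $B=*$ with probability $\rho_X^{\,c-1}$, and $B=X$ otherwise. Thus $\Pr[B=*\mid X=a]=\rho_a^c$. Define the random variable
$$\lambda=\log\frac{\Pr[B\mid X,S]}{\Pr[B\mid X]},$$
where the probabilities are evaluated at the values that occur.

**Lemma 4** *The shrinking rule satisfies*
$$I(X;B\mid S)\le(c-1)I(X;S),\qquad \mathbb E\lambda\le\alpha(c),\qquad \mathbb E\lambda^2\le5.$$

PROOF. If $B=*$ then $S=*$, and if $B\ne*$ then $X=B$. Hence $I(X;S\mid B)=0$, and (I1) gives $I(X;B\mid S)=I(X;B)-I(X;S)$.

For $u>0$, let $J(u)$ be the mutual information between $X$ and a copy of $X$ that is erased with probability $\rho_X^u$. Then $J(1)=I(X;S)$ and $J(c)=I(X;B)$. So the first inequality says that $J(c)\le cJ(1)$.

Fix a positive integer $q$. Let $Y_1,Y_2,\ldots$ be copies of $X$, each erased with probability $\rho_X^{1/q}$, independently given $X$. The first $k$ copies determine $X$ unless all are erased, which has conditional probability $\rho_X^{k/q}$. Therefore $I(X;Y_1,\ldots,Y_k)=J(k/q)$. The increments
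$$I(X;Y_k\mid Y_{<k})=H(Y_k\mid Y_{<k})-H(Y_1\mid X)$$
are nonincreasing in $k$, by symmetry and because conditioning reduces entropy. So $J(k/q)\le(k/q)J(1)$ for $k\ge q$. Continuity of $J$ gives $J(c)\le cJ(1)$.

Next,
$$\mathbb E\lambda=H(B\mid X)-H(B\mid X,S)=\sum_a\Pr[X=a]\bigl(h(\rho_a^c)-\rho_ah(\rho_a^{c-1})\bigr)\le\alpha(c).$$

Finally, $\lambda$ is the difference of the nonnegative variables $\log(1/\Pr[B\mid X])$ and $\log(1/\Pr[B\mid X,S])$, so $\lambda^2$ is at most the sum of their squares. Given $X$, the variable $B$ takes at most two values, and $u\log^2u<5/4$ on $(0,1]$. Hence each square has mean at most $5/2$. $\square$

### 3.2 Shrinking a subcube

We apply the rule to each variable in turn, always using the distribution conditioned on the earlier outcomes. We also disclose $(X_i,S_i)$ at a few random positions. These disclosures turn the bound on $\mathbb E\lambda$ into a bound that holds with high probability.

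**Lemma 5** *Let $c\ge1$, $0<\epsilon<1/4$ and $M=20/\epsilon^3$, and let $n$ be sufficiently large in terms of $\epsilon$. Let $(X,S)$ be a pointed subcube, and let $\mu$ be the law of $X$. Suppose that $Z\subseteq\{0,1\}^n$ satisfies*
$$\Pr[z\in S\mid X=x]\le2^{-(\alpha(c)+3\epsilon)n}$$
*for all $z\in Z$ and all $x$ in the support of $\mu$. Then some subcube $B$ disjoint from $Z$ has*
$$\log\frac1{\mu(B)}\le\frac{c\,I(X;S)+M}{1-2\epsilon}.$$

PROOF. Put $\kappa=M/n\le1$. We generate a transcript $W=(W_1,\ldots,W_n)$. At step $i$, take the law of $(X_i,S_i)$ conditioned on the observed value of $W_{<i}$. Apply the shrinking rule for this law to $(X_i,S_i)$, using fresh randomness, to obtain $B_i$ and $\lambda_i$. Then toss an independent coin $\xi_i\in\{0,1\}$ with mean $\kappa$, and set
$$W_i=\begin{cases}(B_i,0)&\text{if }\xi_i=0,\\(B_i,1,X_i,S_i)&\text{if }\xi_i=1.\end{cases}$$
The subcube $B=B_1\cdots B_n$ is determined by $W$, and $X\in B\subseteq S$.

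*Step 1: $B$ is large on average.* Put
$$u_i=I(X_i;W_i\mid S_i,W_{<i}),\qquad v_i=I(X_i;S_i\mid W_{<i}).$$
Beyond $B_i$, the entry $W_i$ reveals at most one bit about $X_i$, and only when $\xi_i=1$. So Lemma 4 gives $u_i\le(c-1)v_i+\kappa$.

Given $W_{<i}$, the entry $W_i$ depends on $(X,S)$ only through $(X_i,S_i)$. Therefore
$$I(X;W_i\mid S,W_{<i})=H(W_i\mid S,W_{<i})-H(W_i\mid X_i,S_i,W_{<i})\le u_i. \tag{2}$$
Every value of $W_i$ determines $X_i$ or $S_i$, so $I(X_i;S_i\mid W_{\le i})=0$. Using (I1), then (2), then (I1) again, we get
$$\begin{aligned}
I(X;S\mid W_{<i})-I(X;S\mid W_{\le i})&=I(X;W_i\mid W_{<i})-I(X;W_i\mid S,W_{<i})\\
&\ge I(X_i;W_i\mid W_{<i})-u_i\\
&=v_i-I(X_i;S_i\mid W_{\le i})=v_i.
\end{aligned}$$
Summing over $i$ shows that $\sum_iv_i\le I(X;S)$. By (I3), the chain rule and (2),
$$\mathbb E\log\frac1{\mu(B)}\le I(X;W)\le I(X;S)+\sum_iu_i\le c\,I(X;S)+M. \tag{3}$$

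*Step 2: the sum $\Lambda=\sum_i\lambda_i$ is rarely large.* Let $e_i=\mathbb E[\lambda_i\mid W_{<i}]$. By Lemma 4, $e_i\le\alpha(c)$ and $\mathbb E\lambda_i^2\le5$. Write
$$\Lambda-\sum_ie_i=\sum_i\lambda_i\Bigl(1-\frac{\xi_i}\kappa\Bigr)+\sum_i\Bigl(\frac{\lambda_i\xi_i}\kappa-e_i\Bigr).$$
In the first sum on the right, the $i$th summand has mean zero given $(X,S,W_{<i},B_i)$, and these variables determine the earlier summands. In the second sum, the $i$th summand has mean zero given $W_{<i}$. It is also a function of $W_{\le i}$, because $W_{\le i}$ determines $\lambda_i$ when $\xi_i=1$.

Thus within each sum the summands are orthogonal, and each has second moment at most $5/\kappa$. It follows that
$$\mathbb E\Bigl(\Lambda-\sum_ie_i\Bigr)^2\le\frac{20n}\kappa=\epsilon^3n^2.$$
Hence $\Pr[\Lambda>(\alpha(c)+\epsilon)n]\le\epsilon$. The sum $\Xi=\sum_i\xi_i$ has mean $M$, so Markov's inequality gives
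$$\Pr[\Lambda+\Xi>(\alpha(c)+2\epsilon)n]\le\epsilon+\frac M{\epsilon n}. \tag{4}$$

*Step 3: $B$ usually avoids $Z$.* For each $x$ we define a distribution $\pi_x$ on transcripts that does not refer to $S$. At step $i$, compute $\rho_0,\rho_1$ from the transcript so far, as above. Let $B_i=*$ with probability $\rho_{x_i}^c$, and let $B_i=x_i$ otherwise. Toss $\xi_i$. If $\xi_i=1$, record $x_i$ and, in place of $S_i$, a uniformly random element of $\{x_i,*\}$.

Compare the two processes step by step. Every outcome $(x,s,\omega)$ of $(X,S,W)$ that has positive probability satisfies
$$\Pr[W=\omega\mid X=x,S=s]=2^{\Lambda+\Xi}\,\pi_x(\omega)\qquad\text{and}\qquad B(\omega)\subseteq s.$$
So the probability that $B$ meets $Z$ and $\Lambda+\Xi\le(\alpha(c)+2\epsilon)n$ is at most
$$2^{(\alpha(c)+2\epsilon)n}\sum_x\mu(x)\sum_{\omega:\,B(\omega)\cap Z\ne\emptyset}\pi_x(\omega)\Pr[B(\omega)\subseteq S\mid X=x]\le2^{-\epsilon n}.$$
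The last inequality applies the hypothesis to one point of $B(\omega)\cap Z$.

Together with (4), this shows that $B$ avoids $Z$ with probability at least $1-2\epsilon$ when $n$ is large. Since $\log(1/\mu(B))\ge0$, its mean conditioned on this event is at most the bound in (3) divided by $1-2\epsilon$. Some outcome of $B$ therefore has both required properties. $\square$

### 3.3 The algorithm

We first use Lemma 5 to build a hypothesis. The parameter $j$ below is needed only when $c$ grows with $n$.

**Lemma 6** *Let $b\ge1$ and $0<\epsilon<1/4$. There is a constant $K$ such that the following holds for all sufficiently large $n$ and all integers $t,j\ge1$. Put*
$$\eta=\tfrac12\,2^{-(\alpha(b)+3\epsilon)n/j},$$
*and let $g$ be any random $t$-term DNF. Then some DNF with at most $Kn(2t)^{bj/(1-2\epsilon)}$ terms is 1 on $P=\{x:\Pr[g(x)=1]\ge1/2\}$ and 0 on $Z=\{x:\Pr[g(x)=1]\le\eta\}$.*

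PROOF. Let $U\subseteq P$ be nonempty, and let $X$ be uniform on $U$. Given $X=x$, draw $j$ independent copies of $g$, each conditioned on $g(x)=1$. Let $T_k$ be the first term of the $k$th copy that contains $x$, and put $S=T_1\cap\cdots\cap T_j$.

Let $\nu(T)=\Pr[T\text{ is a term of }g]/t$. This has total mass at most 1, and $\Pr[T_k=T\mid X=x]\le2t\,\nu(T)$. Applying (I2) to the product of $j$ copies of $\nu$ gives
$$I(X;S)\le I(X;T_1,\ldots,T_j)\le j\log(2t).$$
For $z\in Z$, we have $\Pr[z\in S\mid X=x]\le(2\eta)^j=2^{-(\alpha(b)+3\epsilon)n}$.

By Lemma 5 with $b$ in place of $c$, some term avoids $Z$ and covers at least a fraction $p=2^{-2M}(2t)^{-bj/(1-2\epsilon)}$ of $U$. Start with $U=P$, and repeatedly remove the assignments covered by such a term. After $\lceil n/p\rceil$ rounds, at most $2^ne^{-n}<1$ assignments remain. So $K=2^{2M+1}$ suffices. $\square$

**Theorem 7** *Let $t\to\infty$, and let $c=c(n)\ge1$. Then $t$-term DNF formulas can be learned with at most*
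$$5nt\cdot2^{(1+o(1))\alpha(c)n}$$
*equivalence queries and no membership queries, using DNF hypotheses with at most $nt^c$ terms.*

PROOF. The algorithm keeps the set of $t$-term DNF functions consistent with all counterexamples so far. It lets $g$ be uniform on this set, and asks the hypothesis given by Lemma 6.

A positive counterexample lies outside $P$, so it eliminates more than half of the set. A negative counterexample lies outside $Z$, so it eliminates more than a fraction $\eta$. The set initially has at most $(3^n+1)^t\le4^{nt}$ members. Hence the number of queries is at most
$$2nt/\eta+1\le5nt\cdot2^{(\alpha(b)+3\epsilon)n/j}.$$

It remains to choose $b$, $\epsilon$ and $j$. The hypotheses must have at most $nt^c$ terms, and we must make the limit of
$$R=\frac{\alpha(b)+3\epsilon}{j\,\alpha(c)}$$
arbitrarily close to 1. Every subsequence has a further subsequence along which $c$ converges in $[1,\infty]$, so we may assume that $c\to c^*$.

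*Case 1: $c^*=1$.* Then $\alpha(c)\to1$, and we use instead the algorithm with $2^n+1$ queries from Section 2.2.

*Case 2: $1<c^*<\infty$.* Take $j=1$, and choose constants $b\ge1$ and $\epsilon$ with $b/(1-2\epsilon)<c^*$. Since $t\to\infty$, the hypotheses eventually have at most $nt^c$ terms. The limit of $R$ is $(\alpha(b)+3\epsilon)/\alpha(c^*)$. This approaches 1 as $b\to c^*$ and $\epsilon\to0$.

*Case 3: $c^*=\infty$.* Fix $b$ and $\epsilon$, and take $j=\lfloor(1-3\epsilon)c/b\rfloor$. For large $n$, the number of terms is at most
$$Kn(2t)^{c(1-3\epsilon)/(1-2\epsilon)}\le nt^c.$$
By Proposition 2, the limit of $R$ is $b(\alpha(b)+3\epsilon)/((1-3\epsilon)\ln2)$. This is arbitrarily close to 1 if $b$ is chosen large and then $\epsilon$ is chosen small. $\square$

## 4 Negative results

### 4.1 A matching lower bound

We construct a function $f$ to which Proposition 1 applies. Outside a set with a small DNF, its positive assignments will be light and its negative assignments heavy. Random terms then separate the two kinds with small error, although every implicant of $f$ covers few of the light assignments.

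Fix constants $0<\delta<1$ and $0<\epsilon<(1-\delta)/5$. Let $N$ be large, and take the $d$-regular graph of Proposition 3 with $\beta=\epsilon^2$. Call its vertices *positions*. A nonempty set $L$ of positions is *supported* if each of its members has at least $(\delta+\epsilon)d$ neighbors in $L$.

**Lemma 8** *Every supported set has at least $\delta N$ positions. Every set of at least $(\delta+4\epsilon)N$ positions contains a supported set.*

PROOF. If $L$ is supported, then
$$(\delta+\epsilon)d|L|\le e(L,L)\le d|L|^2/N+\epsilon^2d|L|.$$
This gives the first claim.

Suppose that $|A|\ge(\delta+4\epsilon)N$ and that $A$ has no supported subset. Then we can delete the members of $A$ one at a time so that each has fewer than $(\delta+\epsilon)d$ neighbors among those remaining. Let $U$ consist of the first $\lceil\epsilon N\rceil$ deleted positions, and put $V=A\setminus U$. Then $e(U,V)<(\delta+\epsilon)d|U|$.

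On the other hand, $|V|\ge(\delta+2\epsilon)N$ and $|V|/|U|\le1/\epsilon$. So Proposition 3 gives
$$e(U,V)\ge(\delta+2\epsilon-\epsilon^{3/2})\,d|U|\ge(\delta+\epsilon)d|U|,$$
a contradiction. $\square$

Now let $N=wk^2$ with $k^2\ge1/\epsilon$, and arrange the positions arbitrarily in $w$ grids of size $k\times k$. Put $r=\lceil\log(1/\epsilon)\rceil+1$. There is a variable $x_i$ for each position $i$. Each grid has $2k+r$ further variables: $k$ *row markers*, $k$ *column markers* and $r$ *switches*.

Under an assignment, a grid is *open* if its switches have odd parity, and *closed* otherwise. Position $i$ is *live* if $x_i=1$ and its grid is open. The assignment is *legal* if the following conditions hold.

- **(L1)** In each grid, at most one row marker and at most one column marker equal 1.
- **(L2)** If $x_i=1$ and the grid of $i$ is closed, then the markers of the row and the column of $i$ equal 1.
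- **(L3)** Each live position has at least $(\delta+\epsilon)d$ live neighbors.

Violations of (L1) are described by at most $N$ terms. For each position, (L2) and (L3) involve a bounded number of variables. So the illegal assignments are the satisfying assignments of a DNF $F$ with at most $CN$ terms, where $C$ depends only on $\epsilon$.

Define $f$ to be 0 on the legal assignments that have a live position, and 1 on all other assignments.

**Lemma 9** $|f|\ge(\delta+5\epsilon)^{-w}$.

PROOF. Define a distribution $\mu$ on assignments by treating the grids independently. In each grid, choose the switches uniformly subject to even parity. Choose one position uniformly, and set its variable and its two markers to 1. Set the other position variables and markers to 0. No position is live, so $f=1$ on the support of $\mu$. It therefore suffices to show that every implicant $T$ has $\mu(T)\le(\delta+5\epsilon)^w$.

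Assume $\mu(T)>0$. Call a grid *blocked* if $T$ mentions all its switches, or contains an unnegated literal $x_i$ for one of its positions. Let $A$ be the set of positions in unblocked grids whose variables do not occur in $T$.

The literals of $T$ in a blocked grid are satisfied with probability at most $\max(2^{1-r},k^{-2})\le\epsilon$. In an unblocked grid, they can be satisfied only if the chosen position lies in $A$. By independence and the inequality of arithmetic and geometric means,
$$\mu(T)\le\prod_{\text{grids }G}\Bigl(\frac{|A\cap G|}{k^2}+\epsilon\Bigr)\le\Bigl(\frac{|A|}N+\epsilon\Bigr)^w.$$

We claim that $|A|<(\delta+4\epsilon)N$, which finishes the proof. Otherwise $A$ contains a supported set $L$, by Lemma 8. Take an assignment in the support of $\mu$ that satisfies $T$. In every unblocked grid, flip a switch that does not occur in $T$, and set $x_i=1$ exactly for the positions $i\in L$.

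The new assignment still satisfies $T$. The markers have not changed, so (L1) holds. The closed grids are the blocked ones, which have not changed, so (L2) holds. The set of live positions is $L$, so (L3) holds. Thus $f$ is 0 on an assignment that satisfies $T$, a contradiction. $\square$

**Lemma 10** *Let $\delta<\rho<1$ and $s=\lceil(1-\rho)N\rceil+1$. Suppose that $s<N-w$, and put $p=(1-s/(N-w))^w$. If*
$$t\ge CN+\lceil(w\ln N)/p\rceil,$$
*then there is a random $t$-term DNF $g$ such that $\Pr[g(a)\ne f(a)]\le t\,2^{-N\psi(\rho,\delta)}$ for every assignment $a$.*

PROOF. A uniformly random set of $s$ positions misses a given set of $w$ positions with probability $\prod_{i=0}^{w-1}(1-s/(N-i))\ge p$. There are at most $N^w$ sets of $w$ positions. By a union bound, there is a family $\mathcal R$ of at most $\lceil(w\ln N)/p\rceil$ sets of size $s$ such that every set of at most $w$ positions is missed by some member of $\mathcal R$.

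Let $\sigma$ be a uniformly random permutation of the positions, and define
$$g=F\vee\bigvee_{R\in\mathcal R}\ \bigwedge_{i\in\sigma(R)}\overline{x_i}.$$

If $a$ is illegal, then $g(a)=f(a)=1$. Suppose $a$ is legal and $f(a)=1$. Then no position is live, so by (L1) and (L2) at most $w$ of the variables $x_i$ equal 1. Hence $g(a)=1$ for every $\sigma$.

Suppose finally that $f(a)=0$. The live positions form a supported set, so at least $\delta N$ of the variables $x_i$ equal 1. Each $\sigma(R)$ is a uniformly random set of size $s$. Put $v_i=1-i/N$. If $v_{s-1}\le\delta$, then $\sigma(R)$ cannot miss all these positions. Otherwise it misses them with probability at most $\prod_{i=0}^{s-1}(1-\delta/v_i)$. The integrand in (1) is decreasing and $v_{s-1}\le\rho$, so
$$\sum_{i=0}^{s-1}\log\frac{v_i}{v_i-\delta}\ge N\int_{v_{s-1}}^1\log\frac v{v-\delta}\,dv\ge N\psi(\rho,\delta).$$
A union bound over $\mathcal R$ completes the proof. $\square$

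**Theorem 11** *Suppose that $m\ge t=\omega(n)$, $\log m=o(n)$ and $\log m=t^{o(1)}$. Put $c=\log m/\log t$. Then learning $t$-term DNF formulas with $m$-term hypotheses requires*
$$2^{(1-o(1))\alpha(c)n}$$
*membership and equivalence queries, even for randomized algorithms that succeed with probability $1/2$. Moreover, there is a function $f$ with $|f|>m$ for which every certificate that $|f|>t$ has at least this size.*

PROOF. As before, we may assume that $c\to c^*\in[1,\infty]$. If $c^*$ is finite, choose $\delta\in(0,1)$ with $\psi(\delta^{1/c^*},\delta)=\alpha(c^*)$. Otherwise let $\delta=1/2$.

Fix $\gamma>0$, and choose $\epsilon>0$ with $\delta+5\epsilon\le\delta^{1/(1+\gamma)}$. Put
$$\rho=\delta^{1/((1+2\gamma)c)},\qquad w=\Bigl\lfloor\frac{(1+\gamma)\log m}{\log(1/\delta)}\Bigr\rfloor+1.$$
Let $k$ be the largest integer with $w(k^2+2k+r)\le n$. Since $w=o(n)$, we have $k\to\infty$ and $N=wk^2=(1-o(1))n$. Construct $f$ as above, and add irrelevant variables to bring their number to $n$. By Lemma 9,
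$$|f|\ge\delta^{-w/(1+\gamma)}>m.$$

We next check the hypotheses of Lemma 10. We have $(1-\rho)N=\Theta(n/c)$, and $n/c=(n/\log m)\log t\to\infty$. Therefore $s/(N-w)=(1+o(1))(1-\rho)$. Since $\rho>\delta$, it follows that $s<N-w$ for large $n$, and that $1-s/(N-w)=\rho^{1+o(1)}$. Hence
$$1/p=\rho^{-(1+o(1))w}=t^{(1+\gamma)/(1+2\gamma)+o(1)}.$$
Also $w\ln N=t^{o(1)}$ and $CN=o(t)$. So Lemma 10 applies for large $n$.

Proposition 1 now applies with
$$\log(1/\eta)=N\psi(\rho,\delta)-\log t.$$
Here $\log t=o(n/c)=o(\alpha(c)n)$, by Proposition 2. It remains to compare $\psi(\rho,\delta)$ with $\alpha(c)$.

If $c^*$ is finite, their ratio tends to $\psi(\delta^{1/((1+2\gamma)c^*)},\delta)/\alpha(c^*)$. If $c^*=\infty$, it tends to $1/(1+2\gamma)$, by Proposition 2. In both cases the limit approaches 1 as $\gamma\to0$. Since $\gamma$ was arbitrary, the theorem follows. $\square$

### 4.2 The exact exponent and its consequences

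Combining the two bounds gives the main result.

**Theorem 12** *Let $m\ge t$ and $c=\log m/\log t$. Suppose that*
$$t=\omega(n),\qquad n^{\omega(1)}\le m\le2^{o(n)},\qquad\log m=t^{o(1)}.$$
*(These conditions hold whenever $n^{\omega(1)}\le t\le m\le2^{o(n)}$.) Then*
$$\log Q(n,t,m)=(1+o(1))\,\alpha(c)\,n.$$
*The same formula holds if membership queries are forbidden, or if randomization is allowed.*

PROOF. The lower bound is Theorem 11.

For the upper bound, put $c_0=\log(m/n)/\log t$. Since $m=n^{\omega(1)}$, we have $c_0/c\to1$. Along the values of $n$ with $c_0<1$ we therefore have $c\to1$, and $2^n+1$ equivalence queries suffice.

Along the other values of $n$, apply Theorem 7 with $c_0$. The hypotheses have at most $nt^{c_0}=m$ terms. By Proposition 2, $\alpha(c_0)=(1+o(1))\alpha(c)$. Finally, $\log(5nt)=O(\log t)=o(\alpha(c)n)$. $\square$

The first corollary gives the best exponent for each polynomial blow-up in the number of terms.

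**Corollary 1** *Fix a real number $c\ge1$. Consider the numbers $\beta$ such that, for all $n$ and $t$, $t$-term DNF can be learned with $\mathrm{poly}(n,t)\,2^{\beta n}$ queries and DNF hypotheses of at most $\mathrm{poly}(n)\,t^c$ terms. Their infimum is $\alpha(c)$.*

PROOF. For the upper bound, use Theorem 7 with $\max(t,n)$ in place of $t$. For the lower bound, use Theorem 11 with $t=n^{\lceil\log n\rceil}$. Then $\mathrm{poly}(n)\,t^c=t^{c+o(1)}$ and $\mathrm{poly}(n,t)=2^{o(n)}$. $\square$

**Corollary 2** *If $n^{\omega(1)}\le t\le2^{o(n)}$, then*
$$\min_{m\ge t}\ \max\{m,\,Q(n,t,m)\}=2^{(1+o(1))\sqrt{n\ln t}}.$$

PROOF. Take $m_0=\lceil2^{\sqrt{n\ln t}}\rceil$. Then $c\to\infty$, and Theorem 12 and Proposition 2 give
$$\log Q(n,t,m_0)=(1+o(1))\frac{n\ln2\,\log t}{\log m_0}=(1+o(1))\sqrt{n\ln t}.$$
For $m\le m_0$ we have $Q(n,t,m)\ge Q(n,t,m_0)$. For $m\ge m_0$ the maximum is at least $m_0$. $\square$

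Padding, as in [3], replaces the $\log^{3+\epsilon}n$ of their main theorem by any $\omega(\log n)$. This is best possible, because $O(\log n)$-term DNF is strongly properly learnable with polynomially many queries [3].

**Corollary 3** *Fix $c\ge1$, and let $t=\omega(\log n)$ be polynomially bounded. Then $t$-term DNF cannot be learned with polynomially many queries and $t^c$-term hypotheses.*

PROOF. Carry out the construction of Theorem 11 on $n'=\min(n,\lfloor\sqrt{t\log n}\rfloor)$ variables, leaving the others irrelevant. Its conditions hold because $t=\omega(n')$ and $n'=\omega(\log n)$. Proposition 1 gives a lower bound of $2^{\Omega(n')}=n^{\omega(1)}$. $\square$

### 4.3 Hypotheses with no extra terms

When $m=t$, we can arrange that each approximating formula errs on a single assignment. We begin with a covering problem.

Consider triples $(a,u,x)\in\{0,1\}^r\times\{0,1\}^4\times\{0,1\}^\ell$, where $r\ge2$, and call $a$ the *address*. Let $a_1,\ldots,a_\ell$ be distinct addresses of weight $\lfloor r/2\rfloor$. Put $u^0=0011$ and $u^1=1100$. For $1\le i\le\ell$ and $e\in\{0,1\}$, define the subcubes
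$$A_{i,e}=\{a\le a_i,\ u\le u^e,\ x_i=e\},\qquad C_{i,e}=\{a=a_i,\ u\ge u^e\}.$$
Let $Y$ consist of these subcubes together with all triples whose address has weight less than $\lfloor r/2\rfloor$.

Call $\{a=0,\ u=0\}$ the *base*. Let $P\subseteq Y$ be the union of the base and all the sets
$$\{a=a_i,\ u=u^e,\ x_i=e\}\qquad\text{and}\qquad\{a=a_i,\ u=1111\}.$$

**Lemma 13** *No $2\ell$ subcubes contained in $Y$ cover $P$. For every $y\in\{0,1\}^\ell$, some $2\ell$ subcubes contained in $Y$ cover all of $P$ except $(0,0,y)$.*

PROOF. For the second claim, take $A_{i,1-y_i}$ and $C_{i,y_i}$ for each $i$.

For the first, suppose that there is such a cover. No subcube in $Y$ meets two of the addresses $a_i$, since it would then meet an address of larger weight. Also, $Y$ has no point of the form $(a_i,1010,x)$. So no subcube in $Y$ contains both a point $(a_i,u^0,x)$ and a point $(a_i,u^1,x')$. The cover therefore consists of exactly two subcubes $G_{i,0},G_{i,1}$ for each $i$, where $G_{i,e}$ contains a point $(a_i,u^e,x)$.

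One of these two subcubes contains a point $(a_i,1111,x)$. It misses the base, for otherwise it would contain $(a_i,1010,x)$.

Let $G_{i,e_i}$ be the other one. If it meets the base, then it contains points $(a_i,u,x)$ with $u\le u^{e_i}$ of weight one. Such a point lies in $Y$ only if $x_i=e_i$. So in that case $G_{i,e_i}$ fixes $x_i=e_i$.

It follows that the base point with $x_i=1-e_i$ for all $i$ is not covered. $\square$

**Theorem 14** *If $n\log n\le t\le2^{n/2}$, then*
$$Q(n,t,t)=\Omega\Bigl(\frac{2^n}{nt\log t}\Bigr),$$
*and the same bound holds for randomized algorithms. In particular, strongly proper learning of polynomial-size DNF requires $2^n/\mathrm{poly}(n)$ queries.*

PROOF. Let $r$ and $r'$ be the least integers with $\binom r{\lfloor r/2\rfloor}\ge n$ and $\binom{r'}{\lfloor r'/2\rfloor}\ge t$. Put $\ell=n-r-r'-4$. Then $2^r=O(n\sqrt{\log n})$ and $2^{r'}=O(t\sqrt{\log t})$, so $2^\ell=\Omega(2^n/(nt\log t))$.

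For each pair $(a,u)$, the set of $x$ with $(a,u,x)\in Y\setminus P$ is empty, a half-cube, or the whole cube. So $Y\setminus P$ is a union of at most $2^{r+4}$ subcubes. Put $K=t-2\ell$, which exceeds $2^{r+4}$ for large $n$. Allowing repetitions, write $Y\setminus P=D_1\cup\cdots\cup D_K$, where each $D_j$ is a nonempty subcube.

Choose distinct $z_1,\ldots,z_K\in\{0,1\}^{r'}$ of weight $\lfloor r'/2\rfloor$. For $v=(a,u,x)$ and $z\in\{0,1\}^{r'}$, define
$$f(v,z)=[v\in P\text{ and }z=0]\ \vee\ \bigvee_{j=1}^K[v\in D_j\text{ and }z\le z_j].$$
Then $f(\cdot,0)$ is the indicator of $Y$, and $f(\cdot,z_j)$ is the indicator of $D_j$.

Take any DNF for $f$. For each $j$, choose a term that contains a point with $z=z_j$. These $K$ terms are distinct, because $f$ vanishes when $z$ has weight greater than $\lfloor r'/2\rfloor$. The $j$th term forces $v\in D_j$, so none of them meets $P\times\{0\}$. By Lemma 13, more than $2\ell$ further terms are needed. Thus $|f|>t$.

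For each $y\in\{0,1\}^\ell$, take the $K$ terms in the definition of $f$, together with the $2\ell$ subcubes of Lemma 13 placed at $z=0$. This $t$-term DNF differs from $f$ only at $v=(0,0,y)$, $z=0$. Choosing $y$ uniformly, we may apply Proposition 1 with $m=t$ and $\eta=2^{-\ell}$. $\square$

## References

[1] D. Angluin, Queries and concept learning, Machine Learning 2 (1988) 319–342.

[2] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon, Oracles and queries that are sufficient for exact learning, J. Comput. System Sci. 52 (1996) 421–433.

[3] L. Hellerstein, V. Raghavan, Exact learning of DNF formulas using DNF hypotheses, J. Comput. System Sci. 70 (2005) 435–470.

[4] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins, How many queries are needed to learn?, J. ACM 43 (1996) 840–862.

[5] L. Hellerstein, D. Kletenik, L. Sellie, R. A. Servedio, Tight bounds on proper equivalence query learning of DNF, arXiv:1111.1124 (2011).

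[6] V. Feldman, Hardness of approximate two-level logic minimization and PAC learning with membership queries, J. Comput. System Sci. 75 (2009) 13–26.

[7] D. Angluin, Negative results for equivalence queries, Machine Learning 5 (1990) 121–150.

[8] J. Alman, S. Nadimpalli, S. Patel, R. A. Servedio, Faster exact learning of $k$-term DNFs with membership and equivalence queries, arXiv:2507.20336 (2025).

[9] Z. Hunter, A. Milojević, B. Sudakov, I. Tomon, Disjoint pairs in set systems and combinatorics of low rank matrices, arXiv:2411.13510 (2024).

[10] C. E. Shannon, The zero error capacity of a noisy channel, IRE Trans. Inform. Theory 2 (1956) 8–19.

[11] A. P. Hekstra, F. M. J. Willems, Dependence balance bounds for single-output two-way channels, IEEE Trans. Inform. Theory 35 (1989) 44–53.

[12] A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, V. Yu. Shchukin, Almost disjunctive list-decoding codes, arXiv:1407.2482 (2014).

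[13] J. Gilmer, M. Saks, S. Srinivasan, Composition limits and separating examples for some Boolean function complexity measures, arXiv:1306.0630 (2013).

[14] J. Chen, A new SAT encoding of the at-most-one constraint, in: Proc. Workshop on Constraint Modelling and Reformulation, 2010.

[15] J. F. Gimpel, A method of producing a Boolean function having an arbitrarily prescribed prime implicant table, IEEE Trans. Electronic Computers 14 (1965) 485–488.

[16] T. Hegedüs, Generalized teaching dimensions and the query complexity of learning, in: Proc. 8th Conference on Computational Learning Theory, 1995, pp. 108–117.

[17] N. Alon, Explicit expanders of every degree and size, Combinatorica 41 (2021) 447–463.

[18] N. Alon, F. R. K. Chung, Explicit construction of linear sized tolerant networks, Discrete Mathematics 72 (1988) 15–19.

## Appendix

PROOF OF PROPOSITION 2. The expression $h(\rho^c)-\rho\,h(\rho^{c-1})$, with value 0 at $\rho=0$, is continuous on $\{c\ge1,\ 0\le\rho\le1\}$. So its maximum over $\rho$ is continuous in $c$. At $c=1$ the expression is $h(\rho)$, whose maximum is 1.

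For $\delta=1/2$, the integrand in (1) is at least 1. This gives $\psi(2^{-1/c},1/2)\ge1-2^{-1/c}$.

For the upper bound, let $c>1$ and $0<\rho<1$, and put $\theta=\rho^{c-1}$. The integrand in (1) is largest at $v=\rho$. Also $1-\rho\le\ln(1/\rho)=\ln(1/\theta)/(c-1)$. Therefore
$$\psi(\rho,\rho^c)\le(1-\rho)\log\frac1{1-\theta}\le\frac{\ln\theta\,\ln(1-\theta)}{(c-1)\ln2}.$$
The derivative of $\ln\theta\,\ln(1-\theta)$ has the sign of $(1-\theta)\ln(1-\theta)-\theta\ln\theta$. This last function vanishes at 0 and $1/2$ and is concave between them, so it is nonnegative there. By symmetry, $\ln\theta\,\ln(1-\theta)$ is largest at $\theta=1/2$, where it equals $(\ln2)^2$. Hence $\alpha(c)\le(\ln2)/(c-1)$.

These bounds show that $c\,\alpha(c)$ extends to a positive continuous function on the compact interval $[1,\infty]$, with value $\ln2$ at infinity. The remaining claims follow. $\square$
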